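\documentclass[11pt]{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title[Optimal online robot motion needs polynomial memory]{Optimally competitive robot motion beyond the plane needs polynomial memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much memory a spherical robot needs to navigate, search or cover an unknown environment efficiently. The robot may be randomized, knows its global coordinates, and senses everything within a fixed distance. Its state between steps, position included, is described by $s$ bits. Fix a dimension $n\geq 3$ and a clearance, and let $s\geq\log l$. We show that navigation and search can require travel $\Omega(l^{n+c/\log s})$ when the optimal path has length at most $l$, and that coverage can require travel $\Omega(l^{1+c/\log s})$ even in spaces without bottlenecks. Robots that keep a full map achieve $O(l^n)$ and $O(l)$. Hence every optimally competitive algorithm uses $l^{\Omega(1)}$ bits, and the planar CBUG algorithm has no finite-precision analogue in higher dimensions. The main ingredient is a superlinear time--memory tradeoff for a single agent walking on a graph whose vertex names it can read.
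\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the memory of a robot moving in an unknown $n$-dimensional environment. The setting is that of Brown Kramer and Sabalka \cite{BKS}. A ball of radius $r$ starts at a point $S$ of a bounded space $X\subset\R^n$. It knows its global coordinates, and it learns about obstacles only when it is near them. It is given one of three tasks:
\begin{itemize}
\item $COVER_n$: sweep the accessible part of $X$;
\item $SEARCH_n$: reach a target $T$ whose position is unknown;
\item $NAV_n$: reach a target $T$ whose position is known.
\end{itemize}
As in \cite{BKS}, the tasks are modified by fixing a clearance $\epsilon>0$, and the robot's path is compared with the optimal offline length $l_{opt}$.

In the plane, efficient navigation needs almost no memory. The BUG algorithms of Lumelsky and Stepanov \cite{LS} store a bounded number of points. So does the CBUG algorithm of Gabriely and Rimon \cite{GR}, which is designed to attain the optimal order $l_{opt}^2$. On a lattice, the same order is attained with logarithmically many bits by adaptive face routing \cite{KWZ}.

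In dimension $n$, Brown Kramer and Sabalka proved that the optimal order is $l_{opt}^n$ for navigation and search, and $l_{opt}$ for coverage of spaces without bottlenecks. Their algorithms, Boxes and CBoxes, keep a map of everything explored. They remark without proof that nonconstant memory is needed in higher dimensions \cite[Section 9]{BKS}. If the robot only has to finish, then a constant number of stored coordinates is enough: it can use a random walk \cite{AKLLR} or Reingold's algorithm \cite{Reingold,Braverman}. The question that remains is whether it can finish \emph{efficiently}. Is there a CBUG algorithm for three dimensions?

We show that there is none. In the following statements the robot has sensors of any fixed range $\rho$, and its position counts as part of its state; see Definition \ref{def:robot}. Logarithms are to base $2$.

\begin{theorem}\label{thm:A}
Fix $n\geq3$, $r$, $\epsilon$ and $\rho$. There is a constant $c>0$ such that the following hold for all sufficiently large $l$ and all $s\geq\log l$.
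\begin{enumerate}
\item Suppose a randomized algorithm for modified $NAV_n$ or $SEARCH_n$ uses $s$ bits on the instances with $l_{opt}\leq l$. Then on one of these instances it has probability at most $1/2$ of finishing along a path shorter than
$$c\,l^{\,n+c/\log s}.$$
\item The same holds for modified $COVER_n$ on spaces without bottlenecks, with the bound $c\,l^{\,1+c/\log s}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:B}
For $n\geq3$, consider an optimally competitive algorithm, deterministic or randomized, for any of the three modified tasks. There is a $\theta>0$, depending on the algorithm, such that for all large $l$ it needs at least $l^\theta$ bits on the instances with $l_{opt}\leq l$. An algorithm with $(\log l)^{O(1)}$ bits exceeds the optimal order by a factor $l^{\Omega(1/\log\log l)}$, which outgrows every power of $\log l$.
\end{corollary}

The heart of the proof is a theorem about graphs. A \emph{walker} is a single agent that moves along edges, sees the names of its current vertex and of that vertex's neighbors, and cannot write on the graph.

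\begin{theorem}[cf. Theorem \ref{thm:network}]\label{thm:C}
There are absolute constants $c>0$ and $\Delta$ such that, for all large $N$ and all $s\geq\log N$, every randomized $s$-bit walker has the following bad instance: a connected graph with at most $N$ edges, maximum degree at most $\Delta$ and distinct vertex names, together with two vertices, such that the walker gets from the first to the second in fewer than $c\,N^{1+c/\log s}$ moves with probability at most $1/2$.
\end{theorem}

The closest earlier result is due to Edmonds \cite{Edmonds}. He proved a lower bound $N^{1+\Omega(1/\log\log N)}$ for probabilistic jumping automata with few pebbles and small space. Beame, Borodin, Raghavan, Ruzzo and Tompa \cite{BBRRT} proved tradeoffs for walking automata. These automata cannot read vertex names, so the results do not apply to a robot with global coordinates. With coordinates, Durocher, Kirkpatrick and Narayanan \cite{DKN} ruled out deterministic local routing in three dimensions, but for a memoryless model. Kosowski \cite{Kosowski} asks whether nearly linear time and polylogarithmic space can be achieved together for undirected connectivity; see also \cite{AJPW}. Theorem \ref{thm:C} gives a negative answer for algorithms that walk. It says nothing about algorithms that can jump to a stored vertex. To our knowledge it is the first superlinear bound for walkers that may compute arbitrarily with distinct names and hold many of them in memory.

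We take from Edmonds the plan of substituting a graph into its own edges, so that a constant factor is lost at each level. What is new is a graph that forces this loss when names are visible, and its analysis.

Section \ref{sec:model} defines the model, and Section \ref{sec:walkers} states the result on walkers and outlines its proof. Section \ref{sec:corridors} shows that a forgetful walker cannot explore a certain corridor without waste. Section \ref{sec:amplify} amplifies the waste. Section \ref{sec:lb} builds the spaces that prove Theorem \ref{thm:A}, and Section \ref{sec:obs} contains some observations.

\section{Competitiveness and Memory}\label{sec:model}

We recall the definitions of \cite{BKS}. Put $r'=r+\epsilon$. An \emph{$r'$-path} is a path whose open $r'$-neighborhood contains no obstacle, and $r$-paths are defined likewise. In modified $NAV_n$ and $SEARCH_n$ the robot must reach $T$ whenever an $r'$-path joins $S$ to $T$, and $l_{opt}$ is the length of a shortest such path. In modified $COVER_n$ its center must come within $r'$ of every point that is within $r$ of an $r'$-path from $S$, and $l_{opt}$ is the length of a shortest tour that does so. A space has \emph{no bottleneck} if every non-obstacle point within $r'$ of an $r$-path from $S$ is also within $r'$ of an $r'$-path from $S$.

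An algorithm is \emph{optimally competitive} if its worst-case expected path length on instances with $l_{opt}\leq l$ is $O(l^n)$ for navigation and search, or $O(l)$ for coverage of spaces without bottlenecks. These are the orders established in \cite{BKS}.

\begin{definition}[Robot with $s$ bits]\label{def:robot}
Fix a range $\rho>r$. The robot acts in steps. Its \emph{state} at the start of a step consists of its position $p$ and its stored data. During the step it learns the part of $X$ within distance $\rho$ of $p$, tosses coins, and performs any computation. It then follows any collision-free path that keeps its body within distance $\rho$ of $p$, and rewrites its data.

An algorithm \emph{uses $s$ bits} on a class of instances if all states in which it starts a step on those instances lie in one set of at most $2^s$ elements.
\end{definition}

The range $\rho$ may be as large as we like, so this robot is at least as well informed as a tactile one. Scratch memory within a step is free, and the program may depend on $l$ and on a read-only random string. Some limit on precision is unavoidable, since a robot with exact coordinates could hide a whole map in the digits of its position. A robot that stores $k$ points, and whose coordinates have $b$ binary digits, uses $O(kb)$ bits. Boxes uses $O(l^n)$ bits.

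The only outside result used in the proofs is the Azuma--Hoeffding inequality \cite{McDiarmid}. Suppose $Y_1,\dots,Y_D$ are revealed in order and each lies in an interval of length $b$. Then $\sum Y_k$ falls short of the sum of the conditional expectations by $u$ or more with probability at most $\exp(-2u^2/(b^2D))$. The same bound holds for an excess of $u$ or more.

\section{Modifying the Task: Walkers}\label{sec:walkers}

\begin{definition}[Walker]
A \emph{host} is a finite simple graph with named vertices. A \emph{maze} is a spanning subgraph of the host, and its edges are called \emph{open}. A \emph{deterministic $s$-bit walker} has at most $2^s$ states and an arbitrary rule. Given the current vertex, the set of open edges at that vertex, and the state, the rule either halts or selects an open edge and a new state. In a \emph{randomized} walker the rule selects from a probability distribution.
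\end{definition}

We remove randomness in the usual way \cite{Yao}. Draw the outcomes of the rule in advance, independently for each of the first $t$ moves, and add a move counter to the state. For $t$ moves, a randomized $s$-bit walker is thus a mixture of deterministic walkers with $s+\lceil\log(t+1)\rceil$ bits, and the mixture does not depend on the maze.

\begin{definition}[Network, crossing]
A \emph{network} is a host with two vertices of degree one, its \emph{terminals}, together with a probability distribution on connected mazes. A \emph{crossing} is a run of the walker from one terminal to the other that meets the terminals only at its ends. The state after the first move is arbitrary.
\end{definition}

In a given maze, a crossing by a deterministic walker is determined by its direction and that state. The rule at the terminals plays no part.

\begin{theorem}\label{thm:network}
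There are absolute constants $c_0\in(0,1)$, $\Delta$ and $N_0$ with the following property. For all integers $N\geq N_0$ and $s\geq2$ there is a network with at most $N$ edges and maximum degree at most $\Delta$ such that, for each deterministic $s$-bit walker, with probability at least $1-N2^{-s}$ every crossing has at least $c_0N^{1+c_0/\log s}$ moves.
\end{theorem}

Theorem \ref{thm:C} follows by applying this with $\lceil5s\rceil$ bits, which leaves room for a counter up to $N^2$, and averaging over the maze.

Here is the idea of the proof. With unlimited memory, a randomized depth-first search finds any target in a graph with $E$ edges in at most $E$ expected moves \cite{GalAnderson}. We must force a small walker to spend $(1+\gamma)E$ for a fixed $\gamma>0$.

Consider a long path with a short dead end at each fork. A round trip wastes nothing if the homeward journey visits exactly the dead ends that the outward journey skipped. Following a wall achieves this with no memory at all. We secretly join a few pairs of dead ends. When the outward journey has skipped both ends of such a chord, the homeward journey enters it and may bypass part of the path without noticing. Names allow many ways of detecting this, but a parity obstruction prevents any of them from always working. The walker must therefore miss something or repeat work.

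\section{Corridors}\label{sec:corridors}

Fix the absolute constants
$$\delta=10^{-6},\qquad \eta=\delta^2/16,\qquad h=8/\eta .$$
Note that $h$ is an integer divisible by $4$.

\subsection{Constructing the Corridor}

A \emph{tripod} consists of a center joined to three \emph{tips} by three edges, its \emph{legs}. Legs are always open, and they are the only edges whose traversals we count in this section.

The host of a \emph{block} consists of $h$ tripods, a first gate and a second gate. It has an edge, called a \emph{link}, between any two tips of different tripods and between each gate and each tip. The maze is given by three independent, uniformly random choices:
\begin{itemize}
\item an \emph{arrangement} $x$, meaning an ordering $w_1,\dots,w_h$ of the tripods and a labelling of the three legs of each as \emph{in}, \emph{out} and \emph{side};
\item a \emph{location} $(i,d)$ with $h/4<i\leq h/2$ and $d\in\{3,5\}$, for which we write $j=i+d$;
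\item a coin $z\in\{0,1\}$.
\end{itemize}
The open links join the first gate to the in tip of $w_1$, the out tip of each tripod to the in tip of the next, and the out tip of $w_h$ to the second gate. If $z=1$, one more link is open: the \emph{chord}, which joins the side tips of $w_i$ and $w_j$.

The side tip of $w_{i+1}$ is \emph{marked}. This label is not visible to the walker. All tripods are called \emph{ordinary}, except for $w_i,\dots,w_j$ when $z=1$. Thus at least $h-6$ tripods are ordinary. The in and out legs of an ordinary tripod each separate the two gates, and its side leg is a dead end.

A \emph{corridor} consists of $W$ independent blocks and gates $G_0,\dots,G_W$. Block $k$ has first gate $G_k$ and second gate $G_{k-1}$. We regard $G_0$ as home, so a homeward journey meets the tripods of each block in the order $w_1,w_2,\dots$. Give each side tip weight $1/(2hW)$, and give each marked tip an additional weight $1/(2W)$. The total weight is $1$.

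\subsection{Analysis of a Block}

An \emph{explorer} of a block is a deterministic strategy with unlimited memory that starts at the first gate and reaches the second gate in every maze. Its \emph{early phase} lasts until it first reaches the center of $w_{3h/4}$.

Run an explorer on an arrangement $x$ with no chord. A tripod is \emph{probed} if its side tip is reached before its out tip, and \emph{skipped} otherwise. Let $\Lambda=\Lambda(x)$ be the number of skipped tripods whose side tips are nevertheless visited during the early phase.

Let $\cB$ be the event that both of the following hold:
\begin{enumerate}
\item[(B1)] in the run with $z=0$, the tripods $w_i$, $w_{i+1}$ and $w_j$ are probed;
\item[(B2)] in the run with $z=1$, the marked tip is not visited during the early phase.
\end{enumerate}
This event depends on $x$ and $(i,d)$, and not on the actual value of $z$.

\begin{lemma}\label{lem:block}
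For every explorer, $\Pr(\cB)+\dfrac{8}{h}\,\E\Lambda\geq\dfrac1{800}$.
\end{lemma}

\begin{proof}
Form an arrangement $x^*$ from $x$ as follows. Move $w_{i+1},\dots,w_{j-1}$ to the end of the order, exchange the labels side and out at $w_i$, and exchange the labels side and in at $w_j$. For each fixed location this is a bijection, so $x^*$ is uniform and independent of $(i,d)$. We continue to name the tripods by their positions in $x$.

Let $\cB_0(i,d)$ be the event that $w_i,w_{i+1},w_j$ are probed in $x$ and $w_j$ is skipped in $x^*$, both runs being without a chord. We first show that this event has probability at least $1/800$ when the location is random.

A \emph{history} is an initial segment of an arrangement. Suppose a tripod $v$ follows a history $\mathsf H$ and has in leg $\alpha$. Until the explorer reaches one of the other two tips of $v$, everything it sees is determined by $\mathsf H$, $v$ and $\alpha$. Let $g_{\mathsf H,v}(\alpha)$ be the leg whose tip it reaches first. Then $g_{\mathsf H,v}$ is a map from the three legs of $v$ to themselves with no fixed point, and $v$ is probed exactly when $g_{\mathsf H,v}(\alpha)$ is its side leg.

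Fix $i$ with $h/4<i\leq h/2-2$. Choose uniformly a history $\mathsf H$ of length $i-1$, six further distinct tripods $u_1,\dots,u_5,v$, and in legs for $u_1,\dots,u_5$. For $p\in\{1,3,5\}$, let $\mathsf H_p$ be the unique extension of $\mathsf H$ by $u_1,\dots,u_p$, with these in legs, in which $u_1,\dots,u_{p-1}$ are probed and $u_p$ is skipped. Put $g_p=g_{\mathsf H_p,v}$.

The three compositions $g_1g_3$, $g_1g_5$ and $g_3g_5$ cannot all be the identity. If they were, then $g_3=g_1^{-1}=g_5$, so $g_5$ would be an involution of three points and would have a fixed point. Hence some pair $p<p'$ \emph{works}, in the sense that there is a leg $\alpha$ for which
$$\alpha,\qquad \beta=g_{p'}(\alpha),\qquad \gamma=g_p(\beta)$$
are distinct.

Suppose $x$ begins with $\mathsf H_{p'}$ and continues with $v$, whose in, side and out legs are $\alpha,\beta,\gamma$. Take the location $(i+p-1,\,p'-p+1)$, whose chord joins $u_p$ to $v$. In $x$, the tripods $u_p$, $u_{p+1}$ and $v$ are probed. The arrangement $x^*$ begins with $\mathsf H_p$ and continues with $v$, now with in leg $\beta$ and out leg $\gamma$. So $v$ is skipped in $x^*$, and $\cB_0(i+p-1,\,p'-p+1)$ holds.

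Whether $(p,p')$ works depends only on $\mathsf H$, on $u_1,\dots,u_{p'}$ with their in legs, and on $v$. In a uniform arrangement these data are uniform. Given them, the remaining labels of $u_1,\dots,u_{p'}$ agree with $\mathsf H_{p'}$ with probability $2^{-p'}\geq1/32$, and $v$ has a prescribed labelling with probability $1/6$. Since one of the three pairs always works,
$$\Pr\cB_0(i,3)+\Pr\cB_0(i+2,3)+\Pr\cB_0(i,5)\geq\frac1{192}.$$
Sum this over the $h/4-2$ values of $i$. There are $h/2$ locations, and each appears at most twice. So for a random location,
$$\Pr(\cB_0)\geq\frac{h/4-2}{192\,h}\geq\frac1{800}.$$

Now suppose $\cB_0$ holds. Then (B1) holds. In $x^*$ the tripods $w_i$ and $w_j$ occupy positions $i$ and $i+1$, and both are skipped. Compare the maze of $x$ with its chord and the maze of $x^*$ without one. They look the same from the first gate and from every vertex of $w_1,\dots,w_i,w_j,\dots,w_{3h/4}$, except for the two tips that are the side tips of $w_i$ and $w_j$ in $x^*$. If the early phase on $x^*$ visits neither of these tips, the two runs agree until they reach the center of $w_{3h/4}$, and (B2) holds.

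So if $\cB_0$ holds and $\cB$ fails, then position $i$ or $i+1$ is among those counted by $\Lambda(x^*)$. As $i$ is uniform on $h/4$ values and independent of $x^*$, this has probability at most $8\,\E\Lambda/h$.
\end{proof}

\subsection{Analysis of the Corridor}

Fix a deterministic $s$-bit walker. An \emph{excursion} is a run that leaves $G_0$ into the corridor, has an arbitrary state after that move, and ends at its first return to $G_0$. Define the increasing convex function
$$\psi(\xi)=\xi+\max\{0,\ \xi-1+\delta\},\qquad 0\leq\xi\leq1 .$$
Call the maze in a corridor \emph{good} if every finite family of excursions satisfies
\begin{equation}\label{eq:good}
\tau\geq6hW\bigl(\psi(\xi)-3\eta\bigr),
\end{equation}
where $\tau$ is its total number of leg traversals and $\xi$ is the weight of the side tips it visits. The corridor has $3hW$ legs, so $6hW$ is the cost of traversing each leg twice. The second term of $\psi$ measures the waste.

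\begin{lemma}\label{lem:corridor}
If $W\geq1/\eta$, the corridor is good with probability at least
$$1-5W\,2^{2s}\exp(-\eta^2W/41).$$
\end{lemma}

\begin{proof}
\emph{Step 1: two journeys.} Fix $D\in\{1,\dots,W\}$ and two states $\sigma,\sigma'$. The \emph{outward journey} moves from $G_0$ into block $1$, takes state $\sigma$, and follows the walker's rule until it reaches $G_D$. The \emph{homeward journey} moves from $G_D$ into block $D$, takes state $\sigma'$, and follows the rule until it reaches $G_0$. If the walker halts, returns to its starting gate, or repeats a vertex in the same state, we complete the journey by a depth-first search of blocks $1,\dots,D$ with unlimited memory. Both journeys are therefore defined in every maze.

Once blocks $k+1,\dots,D$ are fixed, the homeward journey acts on block $k$ as an explorer. Let $\cB_k$ and $\Lambda_k$ be the event and the count of Lemma \ref{lem:block} for this explorer. Let $z_k$ be the coin of block $k$. Let $\cA_k$ be the event that the outward journey visits none of the side tips of $w_i,w_{i+1},w_j$ in block $k$.

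\emph{Step 2: five estimates.} All sums below run over $k\leq D$. By the Azuma--Hoeffding inequality, each estimate fails with probability at most $\exp(-\eta^2W/41)$.

Let $o$ be the number of ordinary tripods in blocks $1,\dots,D$. A journey \emph{probes} an ordinary tripod if, of the two tips through which it did not first enter, it reaches the side tip first. Exchanging the labels of these two tips is invisible until one of them is reached. So the tripod is probed with probability $1/2$, given the blocks crossed earlier, the coin and the location. Revealing blocks in the order in which they are crossed gives two estimates:
\begin{equation}\label{eq:half}
\text{each journey probes at least } o/2-\eta hW \text{ ordinary tripods.}
\end{equation}

Next reveal the blocks in the order $D,\dots,1$. Given the blocks already revealed, $z_k$ is independent of $\cB_k$ and $\Lambda_k$. Each summand below lies in $[0,9]$, so Lemma \ref{lem:block} gives
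\begin{equation}\label{eq:many}
\sum_k(1-z_k)\Bigl(\mathbf 1_{\cB_k}+\frac8h\Lambda_k\Bigr)\geq\frac D{1600}-\eta W .
\end{equation}

Let $V$ be the number of ordinary side tips visited by both journeys. Condition on everything except the locations in blocks with $z_k=0$. This determines both journeys and leaves those locations independent and uniform. Each of $i$, $i+1$ and $j$ takes any given value with probability at most $4/h$. If $z_k=0$ and $\cB_k$ holds but $\cA_k$ fails, then one of these three positions has its side tip visited by both journeys. Hence
\begin{equation}\label{eq:overlap}
\#\{k: z_k=0,\ \cB_k,\ \text{not }\cA_k\}\leq\frac{12V}h+\eta W .
\end{equation}

Finally, condition on all arrangements and locations, and then on the whole outward journey. That journey learns $z_k$ only by visiting an end of the possible chord in block $k$. The coins it has not learned remain independent and fair, and they include $z_k$ whenever $\cA_k$ holds. Reveal them in the order $D,\dots,1$. The event $\cB_k$ is decided before $z_k$ is revealed, so the terms $\mathbf 1_{\cA_k\cap\cB_k}(2z_k-1)$ are martingale differences. Hence
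\begin{equation}\label{eq:transfer}
\#\{k: z_k=1,\ \cA_k,\ \cB_k\}\geq\#\{k: z_k=0,\ \cA_k,\ \cB_k\}-\eta W .
\end{equation}

There are at most $W2^{2s}$ choices of $(D,\sigma,\sigma')$. With the probability stated in the lemma, all five estimates hold for all of these choices. We assume this and deduce \eqref{eq:good}.

\emph{Step 3: the basic cost.} Take a family of excursions, and let $G_D$ be the farthest gate it visits. Then $\xi\leq(D+1)/W$, so $D\geq(\xi-\eta)W$. If $D=0$ there is nothing to prove. Otherwise some excursion contains an outward journey to $G_D$ and, later, a homeward journey from $G_D$, for suitable $\sigma$ and $\sigma'$.

In each of these two journeys, call the following traversals \emph{basic}: the first traversal of each in or out leg of an ordinary tripod, and the first two traversals of the side leg of each ordinary tripod that the journey probes. Call every other leg traversal of the family \emph{extra}. By \eqref{eq:half}, at least $6o-4\eta hW$ traversals are basic. Since $o\geq(1-\eta)hD$, we get
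$$\tau\geq6hW(\xi-3\eta).$$
This proves \eqref{eq:good} when $\xi\leq1-\delta$.

\emph{Step 4: the waste.} It remains to rule out having both $\xi>1-\delta$ and $\tau\leq6hW(1+\delta)$. Suppose both hold. Then
$$D\geq(1-2\delta)W,\qquad o\geq(1-3\delta)hW,$$
and there are at most $28\delta hW$ extra traversals. By the choice of weights, at most $2\delta hW$ side tips and at most $2\delta W$ marked tips are unvisited.

Every visited ordinary side leg is traversed at least twice, and those counted by $V$ are traversed at least four times. So $\tau\geq4o+2(o-2\delta hW)+2V$, which gives $V\leq14\delta hW$. When $z_k=0$, every tripod counted by $\Lambda_k$ causes two extra traversals, so also $\sum(1-z_k)\Lambda_k\leq14\delta hW$. Substituting in \eqref{eq:many}, \eqref{eq:overlap} and \eqref{eq:transfer} gives
$$\#\{k: z_k=1,\ \cA_k,\ \cB_k\}\geq\frac D{1600}-283\,\delta W .$$

Consider a block counted on the left. Its marked tip is visited neither by the outward journey nor by the early phase of the homeward journey. If it is visited at all, there are two possibilities.
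\begin{itemize}
\item The homeward journey goes back to it from $w_{3h/4}$. It then traverses again the in and out legs of all tripods strictly between $w_j$ and $w_{3h/4}$, of which there are at least $h/4-6$.
\item It is visited outside the two journeys. Every such part of the family starts at $G_0$ or $G_D$, so it passes through all of $w_1,\dots,w_{i-1}$ or all of $w_{j+1},\dots,w_h$.
\end{itemize}
In both cases the block contains at least $h/4$ extra traversals. This can happen in at most $112\delta W$ blocks. The number of unvisited marked tips is therefore at least
$$\frac{(1-2\delta)W}{1600}-395\,\delta W>2\delta W,$$
a contradiction.
\end{proof}

\section{Amplifying the Waste}\label{sec:amplify}

We first turn the waste in a corridor into a cost for crossing a network.

\begin{lemma}\label{lem:template}
There are absolute constants $C$ and $\Delta$ such that for every integer $s\geq2$ there is a network $\mathcal T$ with the following properties. It has $E$ legs, where $2\leq E\leq Cs^2$, at most $CE$ edges in all, and maximum degree at most $\Delta$. For each deterministic $s$-bit walker, with probability at least $1-2^{-s}$ every crossing makes at least $(1+\delta^2/4)E$ leg traversals.
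\end{lemma}

\begin{proof}
Put $K=4/\eta$. A \emph{fan} consists of $K$ independent corridors with a common gate $G_0$, a left \emph{collector} and a right collector. Each collector is an always open path with one vertex for each tip in the fan. That vertex is joined to its tip by an edge called a \emph{door}. Exactly one door of each collector is open. The two open doors are chosen independently, each by picking a uniform corridor and then a side tip according to its weight. A fan has $F=3hWK$ legs.

The network $\mathcal T$ consists of $m$ independent fans in a row. An always open edge joins the right collector of each fan to the left collector of the next, and the terminals are attached to the two outermost collectors. Thus $E=mF$. Since $h$ and $K$ are absolute constants, the degrees are bounded and there are $O(E)$ edges.

We take $m=C_1s$ and $W=C_2s$, choosing first $C_1$ and then $C_2$ to be large absolute constants. By Lemma \ref{lem:corridor}, with probability at least $1-2^{-s-1}$ all $mK$ corridors are good, where goodness refers to the walker's behavior with the doors closed. Fix good corridors.

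Consider the run from the left terminal with a given state after its first move, stopped when it next meets a terminal. Condition on all left doors, and reveal the right doors one fan at a time. Let $Y_k$ be the number of leg traversals in fan $k$ before the run first visits the tip of that fan's open right door, truncated at $4F$. Put $Y_k=4F$ if that tip is never visited.

Until this visit, the run agrees with the run in which all right doors of fan $k$ are closed. The latter run does not depend on which tip is chosen. Let $\bar\xi$ be the weight it has visited on first reaching the chosen tip, that tip included, averaged over the $K$ corridors. Put $\bar\xi=1$ if it never reaches the tip. Listing the side tips in order of first visit shows that $\Pr(\bar\xi\leq u)\leq u$ for all $u$.

At the moment the chosen tip is reached, set aside the current corridor and the one containing the open left door. Every other corridor of the fan has been visited only by excursions. Apply \eqref{eq:good} to them. Convexity of $\psi$ and the bound $\psi\leq2$ give
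$$Y_k\geq2F\bigl(\psi(\bar\xi)-3\eta-4/K\bigr)=2F\bigl(\psi(\bar\xi)-4\eta\bigr).$$
This also holds if the tip is never reached. Since $\int_0^1\psi=(1+\delta^2)/2$, the conditional expectation of $Y_k$ is at least
$$F(1+\delta^2-8\eta)=F(1+\delta^2/2).$$
By the Azuma--Hoeffding inequality, $\sum Y_k\geq(1+\delta^2/4)E$ except with probability $\exp(-\delta^4m/128)$. If the run is a crossing, it makes at least $\sum Y_k$ leg traversals.

The same argument applies to runs from the right terminal. There are at most $2^{s+1}$ choices of direction and state. For large $C_1$, their total failure probability is at most $2^{-s-1}$.
\end{proof}

The lemma covers every starting state at once. A walker therefore pays the full price each time it crosses $\mathcal T$, whatever it remembers from earlier crossings. This is what makes the losses multiply.

\begin{proof}[Proof of Theorem \ref{thm:network}]
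Let $H_0$ be a single open edge. Obtain $H_{q+1}$ from $\mathcal T$ by replacing each leg with an independent copy of $H_q$, whose terminals are identified with the ends of the leg. All degrees remain at most $\Delta$. The edge counts satisfy $e_{q+1}\leq Ee_q+CE$, so $e_q\leq C'E^q$ with $C'=2C+1$.

Assume $N\geq C'$, and let $J$ be the largest integer with $C'E^J\leq N$. Our network consists of $\lfloor N/(C'E^J)\rfloor$ independent copies of $H_J$ joined end to end. Fix a deterministic $s$-bit walker on it.

Consider any copy of $H_{q+1}$ in the construction, and condition on the mazes in its copies of $H_q$. The walker then induces a deterministic $s$-bit walker on the underlying copy of $\mathcal T$. From a nonterminal vertex $v$ of $\mathcal T$, the induced walker follows the original one until it first reaches another vertex of $\mathcal T$, and halts if this never happens. This rule depends only on the state, the open edges at $v$, and the mazes on which we conditioned. So Lemma \ref{lem:template} applies to it. There are at most $N$ copies of $\mathcal T$ in the whole construction. With probability at least $1-N2^{-s}$, the conclusion of the lemma holds for all of them.

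Each traversal of a leg by an induced walker contains a crossing of the corresponding copy of $H_q$. By induction, every crossing of a copy of $H_q$ has at least $((1+\delta^2/4)E)^q$ moves. Every crossing of the whole network therefore has at least
$$\frac N{2C'}\,(1+\delta^2/4)^J$$
moves. Finally, $J+1>\log(N/C')/\log E$ and $\log E=O(\log s)$, which gives the stated bound.
\end{proof}

\section{Universal Lower Bounds}\label{sec:lb}

We now realize these networks as spaces. Constants in this section may depend on $n$, $r$, $\epsilon$ and $\rho$. To improve on $l^n$ by a small factor, we need the networks to fill a constant fraction of the available volume. This is where the hypothesis $n\geq3$ is used.

\subsection{Constructing the Space}

We first build a random subgraph $\Gamma$ of the lattice graph $\Z^n$. Let $L$ be a large integer, and put
$$a=\lfloor L^{1/3}\rfloor,\qquad N=\lfloor a^2/(4\Delta)\rfloor,\qquad s'=\lceil s+C_3\log L\rceil,$$
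where $C_3$ is a large constant depending on $n$. Take the network of Theorem \ref{thm:network} for $N$ and $s'$. We lay out its host in $\Z^3$ in the manner of Kolmogorov and Barzdin \cite{KB}.

Give each vertex of the host $\Delta$ consecutive sites in one row of the array $\{1,\dots,a\}^2$. There is room to do this with the two terminals in different rows. Place the site $(x,y)$ at $(2x,2y,0)$, and join the sites of each vertex by a straight lattice path, its \emph{base}. Give each end of each edge its own site in the appropriate base.

Orient the edges arbitrarily. To an edge from site $(x,y)$ to site $(x',y')$ assign a number $\zeta\in\{a,\dots,3a\}$, so that edges with the same $y$, or with the same $x'$, receive different numbers. Each edge conflicts with fewer than $2a$ others, so a greedy choice succeeds. The \emph{wire} of the edge is the lattice path with corners
\begin{gather*}
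(2x,2y,0),\quad(2x,2y,2\zeta),\quad(2x,2y+1,2\zeta),\quad(2x'+1,2y+1,2\zeta),\\
(2x'+1,2y+1,2\zeta+1),\quad(2x'+1,2y',2\zeta+1),\\
(2x',2y',2\zeta+1),\quad(2x',2y',0).
\end{gather*}
The vertices of a wire are of three kinds:
\begin{itemize}
\item those above a site, whose first two coordinates are even;
\item those with second coordinate $2y+1$ and height $2\zeta$;
\item those with first coordinate $2x'+1$ and height $2\zeta+1$.
\end{itemize}
Parity keeps vertices of different kinds apart. The choice of sites and of $\zeta$ keeps apart vertices of the same kind on different wires. So the wires are disjoint. Each has length at least $4a$, and all lie in $[2,2a+1]^2\times[0,6a+1]$. A \emph{module} consists of all the bases and the wires of the open edges. It is connected and has $O(a^3)=O(L)$ edges.

Place an independent module at each translate by $(8a\Z)^3\times\Z^{n-3}$ that fits inside $[0,L]^n$. The number of modules is $M=\Theta(L^n/a^3)$.

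We connect the modules as in the parallel corridor spaces of \cite{BKS}. Include in $\Gamma$ the full lattice graphs on the \emph{start wall} $\{-1\}\times[-1,L]^{n-1}$ and on the \emph{target wall} $\{L+1\}\times[-1,L]^{n-1}$. Call one terminal of the network the entrance and the other the exit.
\begin{itemize}
\item One unit below each entrance base, include the lattice line parallel to the first axis, with first coordinate running from $-1$ to $L$. Join every entrance base to its line by a vertical edge.
\item One unit below each exit base, include the corresponding line with first coordinate running from $0$ to $L+1$. Join exactly one exit base, chosen uniformly and independently of everything else, to its line.
\end{itemize}
Here ``below'' refers to the third coordinate. The two families of lines are disjoint from each other and from the modules. The resulting graph $\Gamma$ is connected.

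Put $\lambda=100(r'+\rho)$. Let $X$ be the closed $r'$-neighborhood of $\lambda\Gamma$, and let everything outside $X$ be obstacle. Set $S=\lambda(-1,0,\dots,0)$ and $T=\lambda(L+1,0,\dots,0)$.

\subsection{Analysis of the Space}

Every path in $\lambda\Gamma$ is an $r'$-path. One such path goes from $S$ along the start wall and an entrance line, through the chosen module, and on to $T$. So $l_{opt}=O(L)$ for navigation and search. Every point of $X$ is within $r'$ of $\lambda\Gamma$. Hence $X$ has no bottleneck, and a tour of all edges of $\lambda\Gamma$ shows that $l_{opt}=O(L^n)$ for coverage. These bounds do not depend on $s$. In each of the three tasks, the robot must come within $r'$ of $T$.

\begin{lemma}\label{lem:reduce}
Fix the read-only random string, if any, of an algorithm that uses $s$ bits on these spaces. The algorithm induces a randomized $s$-bit walker on $\Gamma$, whose rule does not depend on $\Gamma$. Each move of the walker costs the robot distance at least $\lambda/3$, and the robot cannot come within $r'$ of $T$ before the walker reaches the corresponding vertex.
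\end{lemma}

\begin{proof}
Say that the robot \emph{arrives} at a lattice vertex $v$ when it starts a step within $\lambda/3$ of $\lambda v$. The walker moves whenever the robot arrives at a vertex other than the one at which it last arrived. The walker's state is the robot's state at that moment.

Call the $r'$-neighborhood of an edge of $\lambda\Gamma$ a \emph{tube}. Suppose the robot starts a step in the tube of an edge at $v$, at distance more than $\lambda/3$ from all other scaled lattice vertices. The tubes of edges not containing $v$ are then at distance more than $\lambda/3-3r'>\rho$. So the step depends only on the state, the coins, and the open edges at $v$, and it ends in the tube of one of those edges.

It follows by induction that the next vertex of arrival is joined to $v$ by an open edge. The distribution of that vertex and of the new state depends only on $v$, its open edges and the old state. We let the walker halt if there is no next arrival, or if the state leaves the given set of $2^s$ states.

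Balls of radius $\lambda/3$ about distinct scaled vertices are at least $\lambda/3$ apart. A step that comes within $r'$ of $T$ starts within $r'+\rho<\lambda/3$ of $T$. This proves the last two claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Choose $L$ as large as the bounds above allow while ensuring $l_{opt}\leq l$. Thus $L=\Theta(l)$ for navigation and search, and $L=\Theta(l^{1/n})$ for coverage. Put
$$U=4a\,c_0N^{1+c_0/\log s'},\qquad t=\lfloor MU/4\rfloor .$$
Then $t=O(L^{n+1})$. Take the walker of Lemma \ref{lem:reduce} and fix its coins for the first $t$ moves. This gives a deterministic walker on $\Gamma$ with $s+O(\log L)$ bits, chosen independently of $\Gamma$.

In each module it induces a deterministic walker on the network, which moves when the lattice walker reaches a different base. The induced state is the lattice walker's state together with its position on the base. For large $C_3$ this fits in $s'$ bits, and also $MN2^{-s'}\leq1/4$. Every move of the induced walker takes at least $4a$ lattice moves. By Theorem \ref{thm:network}, with probability at least $3/4$ every crossing of every module takes at least $U$ lattice moves. Fix modules with this property.

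Run the walker with no exit base joined to its line. Each first visit to an exit base completes a crossing of that module, and these crossings are disjoint in time. So at most $M/4$ exit bases are visited in $t$ moves. The true run agrees with this one until it visits the chosen exit base, which is uniform and independent. It therefore reaches $T$ within $t$ moves with probability at most $1/4$.

Altogether, the robot finishes along a path shorter than $t\lambda/3$ with probability at most $1/2$, over its coins and the random space. Hence the same is true for some fixed space. Since $s\geq\log l$, we have $\log s'=O(\log s)$. Also $MaN=\Theta(L^n)$ and $N=\Theta(L^{2/3})$. Thus
$$t\lambda/3\geq c'L^{\,n+c'/\log s}$$
for a constant $c'>0$. Substituting for $L$ proves both parts.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:B}]
Suppose the algorithm uses $s(l)$ bits, and put $s=\max\{s(l),\log l\}$. By Theorem \ref{thm:A}, its worst-case expected path length is at least $\frac c2\,l^{c/\log s}$ times the optimal order. If this factor stays bounded, then $\log s\geq\theta\log l$ for some $\theta>0$, and so $s(l)\geq l^\theta$ for large $l$. If instead $s(l)=(\log l)^{O(1)}$, then $\log s=O(\log\log l)$, which gives the second claim.
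\end{proof}

\section{Observations}\label{sec:obs}

\subsection{The role of dimension}
In a planar maze, the cyclic order of the edges at a fork can be read from the coordinates. This gives the outward and homeward journeys a common convention that is consistent around every cycle. In three dimensions, wires can realize any pattern of links, at a cost in volume comparable to their length. The proof of Lemma \ref{lem:block} shows that a convention read from the names cannot take the place of the planar one.

\subsection{Clearance, sensors and markers}
The obstruction in \cite{BKS} comes from narrow passages and is controlled by fixing the clearance. Ours holds for every fixed clearance and every fixed sensing range, even if the sensors see through walls. A few movable markers do not remove it either. A robot can imitate $k$ markers, placed at points with $b$-digit coordinates, by storing $O(kb)$ more bits.

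\subsection{What remains open}
The constant in the exponent is very small, and we have not tried to optimize it. We do not claim that the dependence on $s$ is sharp. In particular, the exponent $\theta$ in Corollary \ref{cor:B} depends on the algorithm's competitive constant, and we do not know whether optimal competitiveness is possible with $l^\theta$ bits for every $\theta>0$. The proof also relies on the robot having to walk home from a dead end. It does not cover several robots communicating at a distance, or algorithms that can jump to a stored position.

\end{document}
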